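# Fairness out of Sample: A Short Proof of the Generalization Bound for Additive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bell, Kakhbod, Nazemi, Stanton, and Wallace (2026) state that the equalized-odds penalty of their additive neural classifier generalizes uniformly at the rate $1/\sqrt{n\,p_{\min}}$. We give a short proof with the same dependence on every parameter. It needs no covering numbers, chaining, or dimension bounds, and its only concentration tool is McDiarmid's inequality. It covers learned shape functions, a free intercept, and every sample size, with an explicit constant. We also show that the architecture matters: if the interaction networks are replaced by arbitrary Lipschitz functions, the bound is false, and the sharp rate has an extra factor $\sqrt{\log n}$.

**JEL Classification:** C14, C45, G21

**Keywords:** Fairness, Equalized odds, Additive models, Uniform convergence.

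**Contents**

1 Introduction
2 Estimation framework
3 Robustness and limits of the bound
4 Conclusions
A Omitted proofs

## 1 Introduction

A lender measures the fairness of a scoring model on past applications and then applies the model to new ones. Because training selects the model partly for its measured fairness, the measurement needs to be accurate for all candidate models at once. The main theorem of Bell et al. (2026, Proposition 3, restated as Theorem 3), henceforth BKNSW, is such a guarantee for their Fairness-aware Additive Network (FAN).

Their argument combines symmetrization, McDiarmid's inequality, Talagrand's contraction lemma, a maximal inequality, and a Chernoff bound for the group-label counts. The hardest step, allowing the shape functions to be learned, is referred in one sentence to Dudley's entropy bound. That step needs more than the Lipschitz property it invokes, because the entropy integral diverges for Lipschitz functions of two variables. Their Lemma 3 also drops the intercept, which makes the complexity of the score class infinite if left unrestricted.

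We prove the theorem from three observations. First, a ReLU interaction is piecewise affine along lines, so one integration by parts and Cauchy–Schwarz control all learned interactions at once. Second, observations can be exchanged one at a time for random signs. A single display then removes the population mean, the sigmoid, and the unbounded intercept. Third, the tail bound within a group-label cell is exponential in the cell count, so it can be averaged exactly over that count.

The proof applies to the networks that BKNSW train and to the fixed dictionaries treated in their appendix. That appendix also asserts the bound for all Lipschitz interactions. We disprove this extension and derive its sharp replacement from the same argument.

### Relation to the literature

**Generalization of fairness criteria.** Woodworth et al. (2017) give finite-sample guarantees for equalized odds, and Bastian et al. (2026) develop PAC-Bayesian ones. The closest general argument is Lemma 6 of Agarwal et al. (2018), which applies Rademacher bounds (Bartlett and Mendelson, 2002) cell by cell. It takes the complexity of the class as given. For FAN, one could supply that complexity by combining pseudodimension estimates (Bartlett et al., 2019), packing bounds (Haussler, 1995), and chaining. Lemma 1 below replaces all three.

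**Contraction and additive models.** Lemma 2 merges the usual ghost-sample argument with the one-coordinate proof of the contraction principle (Ledoux and Talagrand, 1991) due to Meir and Zhang (2003). We use the vector form of Maurer (2016), together with a bounded reparameterization of the intercept. Bounding a maximum over classes by concentration is also a known device (Maurer et al., 2014; Lefakis et al., 2019). Matsushima (2018) obtains a $\sqrt{\log M/n}$ rate for additive models of bounded variation without interactions.

**Fourier methods and matching.** The Fourier and Cauchy–Schwarz step follows the proof by Bobkov and Ledoux (2021) of the matching theorem of Ajtai et al. (1984). They smooth in order to make a divergent series converge. Here convergence comes from the Fourier decay of ReLU networks, a phenomenon studied by Rahaman et al. (2019). The matching theorem itself enters only our counterexample.

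Section 2 states the theorem, Section 3 examines its scope, and Section 4 summarizes. Appendix A.1 contains the entire proof of the theorem.

## 2 Estimation framework

Let $(X_\ell,A_\ell,Y_\ell)$, $\ell=1,\dots,n$, be independent copies of $(X,A,Y)$. The attribute $A$ takes $G\ge2$ values, and $Y\in\{0,1\}$. (With one group, the penalty below vanishes.) Every cell $(g,y)$ has probability $p_{g,y}\ge p_{\min}>0$. As in BKNSW's Lemma 3, the inputs are bounded, and we choose units so that $X\in[0,1]^N$. For a box of side $R$, multiply the Lipschitz constants below by $R$.

Let $T_1$ index the main effects and $T_2$ the pairwise interactions, with $|T_1|+|T_2|\le M$. The predicted probability is

$$
h_\theta=\sigma(\beta_0+v_\theta),\qquad v_\theta=\sum_{r\in T_1\cup T_2}\alpha_rf_r,\qquad \sum_{r\in T_d}|\alpha_r|\le\Lambda_d\quad(d=1,2),
$$

where $\sigma(z)=1/(1+e^{-z})$. For $r\in T_d$, the shape $f_r$ is a function of $d$ specified coordinates. It is bounded in absolute value by $B_d$ and is $L_d$-Lipschitz in each coordinate. The parameter $\theta$ ranges over all intercepts $\beta_0\in\mathbb R$, all such gates $\alpha_r$, and all admissible shapes $f_r\in\mathcal F_r$.

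Main effects need no further restriction. For interactions we use one property of the architecture, indexed by an integer $Q\ge1$.

**Property (Q).** *Each interaction is either fixed in advance, or is learned among functions with at most $Q$ affine pieces on every axis-parallel segment.*

A fixed dictionary has this property with $Q=1$. FAN has it with $Q=441$, whatever the weights, by the usual count of pieces (see, e.g., Telgarsky, 2016). Its interaction networks have two hidden layers of 20 ReLU units (BKNSW, Appendix D.6). The first layer cuts a line into at most 21 intervals, and the second cuts each of those into at most 21.

### 2.1 Fairness objective

Let $\mu_{g,y}(\theta)=\mathbb E[h_\theta(X)\mid A=g,Y=y]$, and let $\widehat\mu_{g,y}(\theta)$ be the average of $h_\theta$ over the $n_{g,y}$ observations in that cell. Writing $\operatorname{Var}_g$ for the variance under equal group weights, set

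$$
\mathcal P_{\rm mean}(\theta)=\sum_{y=0}^1\operatorname{Var}_g\big(\mu_{g,y}(\theta)\big),\qquad
\widehat{\mathcal P}_{\rm mean}(\theta)=\sum_{y=0}^1\operatorname{Var}_g\big(\widehat\mu_{g,y}(\theta)\big).
$$

Empty cells are left out of the empirical variances, and a variance over no cells is zero.

### 2.2 Generalization of the fairness penalty

The following is the theorem of BKNSW, with its constant made explicit.

**Proposition 1.** *Under Property (Q), for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_\theta\big|\mathcal P_{\rm mean}(\theta)-\widehat{\mathcal P}_{\rm mean}(\theta)\big|
\le C\,\frac{(\Lambda_1B_1+\Lambda_2B_2)\sqrt{\log M}+(\Lambda_1L_1+\Lambda_2L_2)+\sqrt{\log(G/\delta)}}{\sqrt{n\,p_{\min}}},\tag{1}
$$

*where $C=16+8\sqrt{9+12\log Q}$. In particular, $C=90$ is valid for FAN and for every fixed dictionary.*

The effective sample size is thus the expected count in the rarest cell. The size of the interaction networks enters only through $\sqrt{\log Q}$, and their individual weights do not enter at all.

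## 3 Robustness and limits of the bound

### 3.1 Arbitrary Lipschitz interactions

Interpolation on a grid turns any Lipschitz interaction into one with Property (Q), at a small cost.

**Proposition 2.** *Without Property (Q), the bound (1) holds with an absolute constant $C$ once $\Lambda_2L_2$ is replaced by $\Lambda_2L_2\sqrt{\log(2+n\,p_{\min})}$.*

The extra factor cannot be avoided.

**Proposition 3.** *Let the model consist of an intercept and one interaction, with $\Lambda_2=1$, whose shape ranges over all 1-Lipschitz functions on $[0,1]^2$ bounded by 2. There are a distribution with $G=2$ and $p_{\min}=1/4$, and a constant $c>0$, such that*

$$
\Pr\Big(\sup_\theta\big|\mathcal P_{\rm mean}(\theta)-\widehat{\mathcal P}_{\rm mean}(\theta)\big|\ge c\sqrt{\log n/n}\Big)\longrightarrow1 .
$$

Amplitude and Lipschitz bounds alone therefore do not imply (1), for any constant independent of $n$.

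### 3.2 Selection of components

As in BKNSW's proof, $M$ counts the terms over which $\theta$ ranges. If terms are selected on the same sample, it must count all candidates, of which there are at most $N(N+1)/2$.

To see why, let the features be independent fair bits, independent of $(A,Y)$, and let $(A,Y)$ be uniform on $\{0,1\}^2$. For fixed $n$ and large $N$, with high probability some feature $x_i$ equals $A$ throughout the sample. The one-term score $x_i$ then has population penalty zero. Its empirical penalty is $(\sigma(1)-\frac12)^2/2$ whenever all cells are occupied.

## 4 Conclusions

The generalization bound for FAN follows from two elementary lemmas and McDiarmid's inequality. The proof also explains the $1/\sqrt n$ rate. Lipschitz continuity is enough for main effects but falls short by a factor $\sqrt{\log n}$ for interactions, and the piecewise-affine form of the networks closes that gap.

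## Appendix

## A Omitted proofs

All variables $\varepsilon,\varepsilon',\varepsilon_\ell,\varepsilon'_\ell$ are uniform signs, independent of each other and of the data. By orthogonality, $\mathbb E|\sum_\ell\varepsilon_\ell a_\ell|\le(\sum_\ell a_\ell^2)^{1/2}$. The function classes are separable in the uniform norm, so the suprema we use are measurable. Put

$$
K=\Lambda_1B_1+\Lambda_2B_2,\qquad \kappa_1=1,\qquad \kappa_2=2\sqrt{9+12\log Q},
$$

and note that $|v_\theta|\le K$. We use the bounded-differences inequality in its exponential-moment form, which is Hoeffding's lemma applied to each Doob martingale increment.

**Theorem 1** (McDiarmid, 1989)**.** *Suppose that a function $F$ of $m$ independent variables changes by at most $c$ when any one variable is changed. Then, for all real $\lambda$,*

$$
\mathbb Ee^{\lambda F}\le\exp\big(\lambda\,\mathbb EF+\lambda^2mc^2/8\big).
$$

### A.1 Proof of Proposition 1

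**Lemma 1** (One shape)**.** *Fix points $x_1,\dots,x_m$ and a term $r\in T_d$. Then $W_r:=\sup_{f\in\mathcal F_r}|\sum_\ell\varepsilon_\ell f(x_\ell)|$ satisfies*

$$
\mathbb EW_r\le(B_d+\kappa_dL_d)\sqrt m .
$$

*Proof.* Write $B=B_d$ and $L=L_d$, and keep only the coordinates on which the term depends. A fixed shape gives $\mathbb EW_r\le B\sqrt m$. For a main effect, the identity $f(x)=f(0)+\int_0^1f'(t)\mathbf 1\{t<x\}\,dt$ gives

$$
\mathbb EW_r\le B\sqrt m+L\int_0^1\mathbb E\Big|\sum_\ell\varepsilon_\ell\mathbf 1\{t<x_\ell\}\Big|\,dt\le(B+L)\sqrt m .
$$

For a learned interaction, use the orthonormal basis $e_0=1$, $e_j(t)=\sqrt2\cos\pi jt$ of $L^2[0,1]$. Let $\varphi$ be $f$ with one argument held fixed. For $j\ge1$, integration by parts gives

$$
\varphi_j:=\int_0^1\varphi\, e_j=-\frac1{\pi j}\int_0^1\varphi'(t)\sqrt2\sin(\pi jt)\,dt .
$$

Bessel's inequality yields $\sum_j j^2\varphi_j^2\le L^2/\pi^2$. Each affine piece contributes at most $2\sqrt2L/(\pi j)\le L/j$ to the last integral, so also $|\varphi_j|\le QL/(\pi j^2)$. With $w_j=j^2+j^{5/2}/Q^2$, these two bounds give

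$$
\sum_jw_j\varphi_j^2\le\frac{L^2}{\pi^2}\Big(1+\sum_{j\ge1}j^{-3/2}\Big)\le\frac{L^2}2 .
$$

Integrate over the fixed argument, apply Parseval's identity, and add the results for the two directions. The coefficients $c_{jk}$ of $f$ in the basis $e_j\otimes e_k$ then satisfy

$$
\sum_{j,k}(w_j+w_k)\,c_{jk}^2\le L^2 .
$$

Since $2i+1\le 3i$ pairs have $\max(j,k)=i\ge1$,

$$
\sum_{(j,k)\ne(0,0)}\frac1{w_j+w_k}\le\sum_{1\le i\le Q^4}\frac3i+\sum_{i>Q^4}\frac{3Q^2}{i^{3/2}}\le9+12\log Q .
$$

By Cauchy–Schwarz, $\sum|c_{jk}|<\infty$, so the cosine series converges uniformly to the continuous function $f$. Put $\xi_{jk}=\sum_\ell\varepsilon_\ell(e_j\otimes e_k)(x_\ell)$, so that $\sum_\ell\varepsilon_\ell f(x_\ell)=\sum c_{jk}\xi_{jk}$. Cauchy–Schwarz again gives

$$
W_r\le B|\xi_{00}|+L\Big(\sum_{(j,k)\ne(0,0)}\frac{\xi_{jk}^2}{w_j+w_k}\Big)^{1/2}.
$$

Take expectations, using Jensen's inequality, $\mathbb E|\xi_{00}|\le\sqrt m$, and $\mathbb E\xi_{jk}^2\le4m$. □

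**Lemma 2** (One observation)**.** *There are numbers $b_\theta$ with $|b_\theta|\le K+2$ such that, for every random input $X$ and every bounded function $u$ of $\theta$,*

$$
\mathbb E\sup_\theta\big[u_\theta+h_\theta(X)-\mathbb Eh_\theta(X)\big]\le\mathbb E\sup_\theta\big[u_\theta+\varepsilon v_\theta(X)+\varepsilon'b_\theta\big].
$$

*Proof.* Set

$$
b_\theta=4\int_0^{\beta_0}\max_{|v|\le K}\sigma'(z+v)\,dz .
$$

The integrand is $1/4$ for $|z|\le K$ and $\sigma'(|z|-K)$ otherwise, so $|b_\theta|\le K+2$.

For two parameters $\theta,\eta$, write $\Delta h=h_\theta-h_\eta$, and likewise $\Delta v$ and $\Delta b$. Changing first the intercept and then $v$ shows that $|\Delta h|\le(|\Delta b|+|\Delta v|)/4$ at every input. Hence

$$
2|\Delta h|\le\max(|\Delta v|,|\Delta b|)=\mathbb E_{\varepsilon,\varepsilon'}|\varepsilon\Delta v+\varepsilon'\Delta b|.\tag{2}
$$

Let $X'$ be an independent copy of $X$. By Jensen's inequality, the left side of the lemma is at most $\mathbb E\sup_\theta[u_\theta+h_\theta(X)-h_\theta(X')]$. Averaging this with the same expression with $X$ and $X'$ exchanged, we find that it equals

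$$
\begin{aligned}
&\tfrac12\,\mathbb E\sup_{\theta,\eta}\big[u_\theta+u_\eta+\Delta h(X)-\Delta h(X')\big]\\
&\quad\le\tfrac12\,\mathbb E\sup_{\theta,\eta}\big[u_\theta+u_\eta+2|\Delta h(X)|\big]\\
&\quad\le\tfrac12\,\mathbb E\sup_{\theta,\eta}\big[u_\theta+u_\eta+|\varepsilon\Delta v(X)+\varepsilon'\Delta b|\big]\\
&\quad=\mathbb E\sup_\theta\big[u_\theta+\varepsilon v_\theta(X)+\varepsilon'b_\theta\big].
\end{aligned}
$$

The first inequality splits the supremum in two, giving half of $u_\theta+u_\eta$ to each of $X$ and $X'$. The second is (2). In the last step, symmetry in $\theta,\eta$ removes the absolute value. The supremum then separates into two terms, which have equal means because the signs are symmetric. □

*Proof of Proposition 1.* **Step 1 (mean deviation).** Fix a cell $(g,y)$, draw $X_1,\dots,X_m$ independently from its distribution, and put

$$
Z_m=\sup_\theta\sum_{\ell=1}^m\big(h_\theta(X_\ell)-\mu_{g,y}(\theta)\big).
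$$

Negating the intercept and the gates turns $h_\theta$ into $1-h_\theta$, so $Z_m$ is also the supremum of the absolute value. Apply Lemma 2 to each summand in turn, conditioning on the others. This gives

$$
\mathbb EZ_m\le\mathbb E\sup_\theta\sum_\ell\big(\varepsilon_\ell v_\theta(X_\ell)+\varepsilon'_\ell b_\theta\big)
\le(K+2)\sqrt m+\sum_{d=1}^2\Lambda_d\,\mathbb E\max_{r\in T_d}W_r ,
$$

where an empty maximum is zero. Given the inputs, changing one sign changes $W_r$ by at most $2B_d$. Jensen's inequality, Theorem 1, and Lemma 1 therefore give, conditionally on the inputs and for any $\lambda>0$,

$$
\mathbb E\max_{r\in T_d}W_r\le\frac1\lambda\log\sum_{r\in T_d}\mathbb Ee^{\lambda W_r}
\le(B_d+\kappa_dL_d)\sqrt m+\frac{\log M}\lambda+\frac{\lambda mB_d^2}2 .
$$

Taking the infimum over $\lambda$, we obtain $\mathbb EZ_m\le\Gamma\sqrt m$, where

$$
\Gamma=2+K\big(2+\sqrt{2\log M}\big)+\Lambda_1L_1+\kappa_2\Lambda_2L_2 .
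$$

**Step 2 (random cell size).** Let $D_{g,y}=\sup_\theta|\widehat\mu_{g,y}(\theta)-\mu_{g,y}(\theta)|$, with $D_{g,y}=1$ for an empty cell. Given $n_{g,y}=m\ge1$, it has the law of $Z_m/m$. Markov's inequality and Theorem 1 with $c=1$ and $\lambda=2t>0$ give

$$
\Pr(D_{g,y}>t\mid n_{g,y}=m)\le\exp\big(2t\Gamma\sqrt m-\tfrac32mt^2\big)\le\exp\big(2\Gamma^2-mt^2\big).
$$

This bound also holds for $m=0$. Averaging over the binomial count, and using $1-e^{-t^2}\ge t^2/2$ for $t\le1$,

$$
\Pr(D_{g,y}>t)\le e^{2\Gamma^2}\big(1-p_{g,y}(1-e^{-t^2})\big)^n\le\exp\big(2\Gamma^2-n\,p_{\min}t^2/2\big).
$$

The final bound remains true for $t>1$, since $D_{g,y}\le1$. Choose $t^2=4(\Gamma^2+\log(G/\delta))/(n\,p_{\min})$. Then all $2G$ deviations are at most $t$, except with probability at most $2G(\delta/G)^2\le\delta$.

**Step 3 (variances).** The standard deviation is a seminorm, is dominated by the maximum norm, and is at most $1/2$ on $[0,1]^G$. Factoring a difference of squares gives

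$$
|\operatorname{Var}_g(a_g)-\operatorname{Var}_g(a'_g)|\le\max_g|a_g-a'_g|\qquad\text{for }a,a'\in[0,1]^G.\tag{3}
$$

The two penalties thus differ by at most $2\max_{g,y}D_{g,y}$, a bound that is trivial if some cell is empty. With probability at least $1-\delta$, therefore,

$$
\sup_\theta\big|\mathcal P_{\rm mean}(\theta)-\widehat{\mathcal P}_{\rm mean}(\theta)\big|\le4\sqrt{\frac{\Gamma^2+\log(G/\delta)}{n\,p_{\min}}}.\tag{4}
$$

To put this in the form (1), note that $2\le3\sqrt{\log(G/\delta)}$, and that $2+\sqrt{2\log M}\le4\sqrt{\log M}$ when $M\ge2$. When $M=1$, first absorb $\alpha_rf_r(0)$ into the intercept, which allows us to take $B_d=dL_d$. In both cases (4) implies (1) with $C=4(\kappa_2+4)$. □

For a fixed dictionary, the derivation of (4) uses neither the Lipschitz bounds nor the boundedness of the inputs.

### A.2 Proof of Proposition 2

*Proof.* Let $Q=\lceil\sqrt{n\,p_{\min}}\rceil$, and replace each interaction by its bilinear interpolant on the grid of mesh $1/Q$. Every axis-parallel section of the interpolant is a convex combination of two linear interpolants with the same knots. The new class therefore has Property (Q), with the same $B_2$ and $L_2$.

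Each interaction moves by at most $2L_2/Q$, so $h_\theta$ moves by at most $\Lambda_2L_2/(2Q)$. By (3), each of the two penalties moves by at most $\Lambda_2L_2/Q$. Apply (4) to the new class and add $2\Lambda_2L_2/Q$. The claim follows as in Step 3, because $Q$ enters $\Gamma$ only through $\kappa_2\Lambda_2L_2$, and $\kappa_2=O\big(\sqrt{\log(2+n\,p_{\min})}\big)$. □

### A.3 Proof of Proposition 3

We use the lower bound in the matching theorem, in its dual one-sample form. It follows from the two-sample form by the triangle inequality and Kantorovich–Rubinstein duality (see Bobkov and Ledoux, 2021).

**Theorem 2** (Ajtai et al., 1984)**.** *Let $P$ be uniform on $[0,1]^2$, and let $P_m$ be the empirical measure of $m\ge2$ independent draws. Put $V_m=\sup_f|(P_m-P)f|$, the supremum being over functions that are 1-Lipschitz for the Euclidean norm. Then $\mathbb EV_m\ge c_0\sqrt{\log m/m}$ for an absolute constant $c_0>0$.*

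*Proof of Proposition 3.* Let $(A,Y)$ be uniform on $\{0,1\}^2$. Let $X$ have law $P$ in cell $(1,1)$, and let $X=0$ in the other cells. With probability tending to one, all cells are occupied and $m=n_{1,1}\ge n/8$. Condition on such cell counts.

For a 1-Lipschitz $f$ with $f(0)=0$, set $\phi_\pm(x)=(2\|x\|\pm f(x))/20$. These functions are $3/20$-Lipschitz, vanish at the origin, and satisfy $\|x\|/20\le\phi_\pm(x)\le1/4$. In particular, $P\phi_\pm\ge1/40$.

On $[1/2,3/4]$, the function $\sigma^{-1}$ is $16/3$-Lipschitz and bounded by $\log3$. Hence $\sigma^{-1}(\frac12+\phi_\pm)$ are admissible shapes, and $h=\frac12+\phi_\pm$ are admissible predictors. Their penalty errors are

$$
\tfrac14\big|(P_m\phi_\pm)^2-(P\phi_\pm)^2\big|\ge\tfrac1{160}\big|(P_m-P)\phi_\pm\big| .
$$

Since $\phi_+-\phi_-=f/10$, one of the two errors is at least $|(P_m-P)f|/3200$. The supremum over $\theta$ is therefore at least $V_m/3200$.

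Changing one draw changes $V_m$ by at most $\sqrt2/m$. Theorem 1 with $\lambda=-\sqrt m$, followed by Theorem 2, gives

$$
\Pr\big(V_m\le\tfrac12\mathbb EV_m\big)\le\exp\big(\tfrac14-\tfrac12c_0\sqrt{\log m}\big)\longrightarrow0 .
$$

Since $n/8\le m\le n$, the proposition follows. □
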